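# On the representative prices that a prediction market can reach, and how fast they aggregate information

Claude

*Autonomous unpublished manuscript*

**Keywords:** Prediction markets; Market scoring rules; Measures of central tendency; Bayesian learning; Convergence rates

## Abstract

Per-round position limits drive the price of the logarithmic market scoring rule to the median belief of myopic, risk-neutral traders. We ask which other statistics a participation structure can deliver, and how much Bayesian traders learn from each. Among symmetric, monotone, affine-equivariant statistics of $n\ge3$ beliefs, convex per-round limits and fees implement exactly the $L^r$ centers, $1\le r<\infty$. This rules out proper trimmed means.

We then give the traders a common prior under which the omniscient forecast is an average of bounded, privately known, arbitrarily correlated terms. In the worst case over priors and population sizes, the root-mean-square error after $T$ observed prices is $\Theta(1/T)$ for the mean and $\Theta(1/\sqrt T)$ for the market with position limits. The other $L^r$ centers also converge, but no faster than $1/\sqrt T$ in the worst case when private news may arrive. Every remaining statistic can stay uninformative forever.

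The guarantee for the mean extends to every prior: its error exceeds that of any average of individual forecasts by at most $D/(2T)$, where $D$ is the dispersion of those forecasts. For real-valued payoffs, the constant $1/2$ cannot be improved even by publishing every trader's belief.

## 1. Introduction

A decision maker who consults a crowd would like to obtain the *omniscient forecast*, which could be computed if all private information were pooled. A prediction market tries to get there through one public number, the price. The price must summarize what the agents currently believe, and the agents must learn from it what the others know.

Carvalho [1] addressed the first requirement. He ran the logarithmic market scoring rule (LMSR) [2] in rounds, limited each agent's position in each round, and proved that the price converges to the median belief. He asked whether other participation structures could deliver other measures of central tendency, such as trimmed means. He also studied how long the market should run when beliefs are fixed, and described learning rules that leave the limit unchanged.

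When agents are Bayesian, the limit should instead move toward the omniscient forecast. Choosing a participation structure then means choosing what the agents get to learn from. This raises three questions: 1) *Implementation*: which measures of central tendency can be market prices? 2) *Learning*: which of them lead to the omniscient forecast? 3) *Duration*: how long does that take?

We study these questions for myopic agents and for symmetric, monotone, affine-equivariant measures of at least three beliefs. The first two answers almost coincide. Convex limits and fees implement exactly the $L^r$ centers, that is, the minimizers of $\sum_i|f_i-p|^r$ over $p$, where the $f_i$ are the beliefs (Section 4). Every other measure can remain constant forever while the agents disagree, even when the omniscient forecast is simply an average of terms that they privately know (Section 5).

Our main quantitative result concerns duration (Section 6). Under a quadratic fee, the price is the mean belief. When the omniscient forecast is an average of privately known terms in $[0,1]$, the root-mean-square error after $T$ prices is at most $1/(4T)$. This holds for every prior and every number of agents. The usual martingale argument, which adds up squared belief changes, gives only order $1/\sqrt T$. The improvement resembles acceleration in convex optimization, but here ordinary Bayesian updating produces it.

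The mean is the only measure in our class with this worst-case speed. In particular, the rate under position limits is exactly of order $1/\sqrt T$. The median resists extreme traders, and the cost is a quadratic increase in the worst-case duration of the market.

## 2. Related work

McKelvey and Page [3] and Nielsen et al. [4] proved that common knowledge of an additively separable, strictly monotone statistic of posteriors forces consensus. Bergin [5] showed that monotonicity alone is not enough. Theorem 2 supplies a converse within the class of measures of central tendency. Its proof uses the separation argument behind converses of the no-trade theorem [6,7], followed by a functional-equation argument in the spirit of Bohnenblust's characterization of $L^p$ norms [8]. The link between $L^r$ centers and scale-equivariant M-estimators is classical. Theorem 2 does not assume that the statistic has such an additive form.

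The closest dynamic model is that of Feigenbaum et al. [9], where the price is the mean of the current expectations. For weighted threshold functions of $n$ private bits, they proved exact convergence within $n$ rounds, and showed that linearly many rounds can be needed. Ostrovsky [10] proved asymptotic aggregation for separable securities with strategic traders. We assume myopic traders and obtain finite-time bounds that do not depend on $n$.

Geanakoplos and Polemarchakis [11] and Aaronson [12] bounded the time that Bayesian agents need to agree. Kong and Schoenebeck [13] and Frongillo et al. [14] gave conditions under which agreement implies accuracy. Collina et al. [15] and Kearns et al. [16] compared exchanged predictions with additive benchmarks, as we do. In [16], learners along a path of length $T$ have excess squared error of order at most $T^{-1/2}$, with other parameters fixed. Bateni et al. [17] studied optimal rates in that model. Those learners see only their parents' predictions, whereas our agents remember all prices. We know of no earlier $T^{-2}$ bound on squared error for Bayesian belief exchange under arbitrary priors.

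The $T^{-2}$ rate is familiar from conjugate gradient and accelerated methods [18]. Our lower bounds for the mean adapt the chain constructions of [11,16,18].

## 3. Modeling markets and agents

There are $n$ risk-neutral agents and an outcome $X\in\{0,1\}$. A contract pays $X$. Under LMSR with liquidity $b$, a net purchase of $x$ contracts raises the log-odds of the price by $x/b$. We write $\operatorname{avg}_i$ for $\frac1n\sum_i$, and $\|W\|=(\mathbb EW^2)^{1/2}$. For the sake of readability, the proofs are in the appendices.

### 3.1. Measures of central tendency

A *measure of central tendency* is a function $\Phi:\mathbb R^n\to\mathbb R$ that is symmetric, nondecreasing in each argument, and satisfies
$$\Phi(af+c\mathbf 1)=a\Phi(f)+c\qquad\text{for all real }a,c.$$
These are the usual axioms for location [19]. They make $\Phi$ 1-Lipschitz in the maximum norm. Examples include trimmed and winsorized means, the midrange, and the Hodges–Lehmann estimator.

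We call $\Phi$ an *$L^r$ center* if $\Phi(f)$ always minimizes $\sum_i|f_i-p|^r$. The case $r=1$ gives medians, and $r=2$ gives the mean. For $r>1$, the center is the unique root of
$$\sum_i\psi_r(f_i-p)=0,\qquad \psi_r(u)=\operatorname{sgn}(u)|u|^{r-1}.\tag{1}$$

### 3.2. Participation structures

A *participation structure* charges agent $i$ an amount $c_i(g;p)\in[0,\infty]$ for a net position $g$ taken in a round that opens at price $p$. The charge is convex in $g$ and vanishes at $g=0$. Infinite charges encode position limits. Since charges are nonnegative, LMSR keeps its loss bound. Define the demand
$$d_i(u;p)=\arg\max_g\{gu-c_i(g;p)\}.$$

As in [1], agents are myopic, and a round ends when nobody wants to trade further. By the first-order conditions, the closing price $p'$ and the positions satisfy
$$g_i\in d_i(f_i-p';p),\qquad b(\operatorname{logit}p'-\operatorname{logit}p)=\sum_i g_i.\tag{2}$$
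Thus $p$ is an *equilibrium price* if $0\in\sum_i d_i(f_i-p;p)$.

A structure *implements* $\Phi$ if $\Phi(f)$ is an equilibrium price for every $f\in(0,1)^n$, and a unanimous crowd has no equilibrium price other than its common belief. The second condition excludes banning all trade.

The *$L^1$ market* imposes $|g|\le1$. This is Carvalho's market, with the limit taken as the unit of quantity. For $r>1$, the *$L^r$ market* charges $|g|^{r'}/r'$, where $r'=r/(r-1)$. Its demand is $\psi_r$.

### 3.3. Learning from prices

An *environment* consists of a common prior and a private signal for each agent. It may also deliver further private *news* over time. Agents forget nothing.

Learning proceeds in *sessions*. In session $t$, agent $i$'s belief $f_i^t$ is the conditional expectation of $X$ given his information. The number $p_t=\Phi(f^t)$ then becomes public. In an $L^r$ market, this is the equilibrium price. As in [1], agents update only once the price is stable.

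In a market, each agent also sees his own equilibrium position $g_i^t$, where $\sum_i g_i^t=0$. For $r>1$, this tells him nothing new. For $r=1$, it can inform agents whose belief equals the price. Their positions may be allocated by any fixed rule that depends only on the beliefs.

The *public forecast* is $P_T=\mathbb E[X\mid p_1,\dots,p_T]$, with $P_0=\mathbb EX$. The omniscient forecast $Y$ is the expectation of $X$ given all signals and news. Replacing $X$ by $Y$ changes neither the beliefs nor $P_T$.

Some restriction is needed for $P_T$ to approach $Y$. For instance, if $X$ is the parity of independent fair private bits, no belief ever moves. We call an environment *additive* if
$$Y=\operatorname{avg}_i y_i,$$
where agent $i$ knows $y_i\in[0,1]$ from the start. A vote share over equally sized districts is an example. The $y_i$ may be arbitrarily correlated, and agents may have any additional information.

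## 4. Which prices can be implemented

**Theorem 1.** *Let $n\ge3$. A measure of central tendency is implemented by some participation structure if and only if it is an $L^r$ center for some $r\in[1,\infty)$. For $r>1$ and fixed beliefs, the closing prices of the $L^r$ market converge to that center.*

**Proof of Theorem 1.** See Appendices A and B.

Consider a trimmed mean that drops $k\ge1$ beliefs from each end and retains at least three. It is not strictly increasing, so it is not an $L^r$ center with $r>1$. It also differs from the median when $k+1$ beliefs equal one and the rest equal zero. Hence it cannot be implemented.

This answers Carvalho's question for structures whose charges depend on the agent, his position in the round, and the opening price. It does not cover a market maker who records individual histories and uses them to elicit each belief separately.

The theorem also singles out the median. For $r>1$, one agent can move the center away from the unanimous belief of all the others. Medians are therefore the only implementable measures that always stay within the range of every majority's beliefs.

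## 5. Statistics from which nothing is learned

One could bypass the market and announce a preferred statistic after each round of a poll. The next result shows what can go wrong.

**Theorem 2.** *Let $n\ge3$, and let $\Phi$ be a measure of central tendency that is not an $L^r$ center for any $r\in(1,\infty)$. Suppose that only $\Phi$ is announced. There is a finite additive environment, without news, in which $Y$ is not constant, the agents disagree in every state and session, and every announcement equals $1/2$.*

**Proof of Theorem 2.** See Appendix C.

The theorem covers statistics that respond strictly to every agent, such as the average of the mean and the median. It also covers the median when agents see no positions.

### 5.1. Numerical example

Let $n=5$. Agent 1 privately observes a fair bit $y_1$, and $y_2=\dots=y_5=1/2$. Then $Y$ is $0.4$ or $0.6$. Agent 1 knows which, and the others believe $0.5$. The median and the trimmed mean remain $0.5$ forever.

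In the $L^1$ market, the first price is also $0.5$, but the other agents must absorb agent 1's order. With equal allocation, each receives a position of $\pm1/4$ and infers $Y$. The second price equals $Y$.

## 6. How long the market should run

### 6.1. The mean

Our main bound requires neither additivity nor a binary outcome.

**Theorem 3.** *Let $X$ be any square-integrable payoff, in any environment with any number of agents. Suppose that each session announces the mean belief. Let $y_1,\dots,y_n$ be square-integrable forecasts, with $y_i$ known to agent $i$ from the start. Set*
$$Z=\operatorname{avg}_i y_i,\qquad D^2=\operatorname{avg}_i\|y_i-Z\|^2.$$
*Then, for every $T\ge1$,*
$$\|X-P_T\|\le\|X-Z\|+\frac{D}{2T}.\tag{3}$$
*In particular, $\|Y-P_T\|\le1/(4T)$ in every additive environment.*

**Proof of Theorem 3.** See Appendix D.

The bound holds for all benchmarks $Z$ simultaneously, and the market maker need not know any of them. The next price is at least as accurate as $P_T$, because each agent's belief is and the norm is convex. For example, the 26th price in an additive environment has root-mean-square error at most $0.01$, however large the crowd.

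A single trading round can serve as a session. With $r=2$, Eq. (2) becomes
$$b(\operatorname{logit}p'-\operatorname{logit}p)+np'=\sum_i f_i,$$
so consecutive closing prices reveal the mean belief for any liquidity $b$.

The proof tracks both the public error and the dispersion of the benchmark. Equilibrium positions sum to zero, so subtracting a multiple of them from the $y_i$ leaves $Z$ unchanged. If a session barely reduces the public error, this operation greatly reduces the dispersion. Both quantities are finite, and their trade-off gives Eq. (3).

Publishing more than the mean does not improve the worst case.

**Proposition 1.** *Let $T\ge1$ and let $n$ be even. Suppose that each session publishes either the mean or all the beliefs, with $P_T$ conditioned on everything published.*

*(a) There is a Gaussian environment without news in which $X=Z$, $D>0$, and $\|X-P_T\|\ge D/(2T+2)$.*

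*(b) There is a finite additive environment without news in which $\|Y-P_T\|\ge1/(12T)$.*

**Proof of Proposition 1.** See Appendix E.

The same method handles benchmarks that are additive in log-odds.

**Proposition 2.** *In the setting of Theorem 3, let $X$ be binary. The expected logarithmic loss of $P_T$ exceeds that of $1/(1+e^{-Z})$ by at most $\operatorname{avg}_i\operatorname{Var}(y_i)/(2T^2)$.*

**Proof of Proposition 2.** See Appendix F.

For example, suppose that there is no news and the signals are independent given $X$, with square-integrable log-likelihood ratios $\ell_i$. Taking $y_i=\operatorname{logit}P_0+n\ell_i$ bounds the expected Kullback–Leibler divergence of $P_T$ from $Y$ by $n\sum_i\operatorname{Var}(\ell_i)/(2T^2)$.

### 6.2. Position limits and the other centers

**Theorem 4.** *Fix $r\in[1,\infty)$, and let $s=\max(r,2)$.*

*(a) In every additive environment, the $L^r$ market satisfies*
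$$\|Y-P_T\|\le6\,T^{-1/(2s-2)}\qquad\text{for all }T\ge1.$$
*If $r\le2$, then also $\|Y-p_{T+1}\|\le2\|Y-P_T\|$.*

*(b) For every $T\ge1$, there is a finite additive environment with $46T-3$ agents and no news in which the $L^1$ market has $\|Y-P_T\|\ge1/(92\sqrt T)$.*

*(c) If $r\notin\{1,2\}$, there is $c_r>0$ with the following property. For every $T\ge1$, some finite additive environment with news and $O_r(T)$ agents has $\|Y-P_T\|\ge c_r/\sqrt T$ in the $L^r$ market.*

**Proof of Theorem 4.** See Appendices G, H and I.

Table 1 collects the results. Theorem 4(a) and Theorem 2 together identify the $L^r$ centers with $r>1$ as exactly the measures whose announcement alone aggregates information in all additive environments.

**Table 1.** Worst-case value of $\|Y-P_T\|$ over additive environments, with news allowed. The first four rows take the worst case over $n$. The last holds for each $n\ge3$.

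| Mechanism | Error after $T$ sessions |
|---|---|
| Mean (quadratic fee) | Between $1/(12T)$ and $1/(4T)$ |
| Median market (position limits) | $\Theta(T^{-1/2})$ |
| $L^r$ market, $1<r<2$ | $\Theta(T^{-1/2})$ |
| $L^r$ market, $r>2$ | $\Omega(T^{-1/2})$ and $O(T^{-1/(2r-2)})$ |
| Announcing any other measure, or the median alone | Bounded away from zero |

## 7. Conclusion

Among measures of central tendency, convex participation structures implement only the $L^r$ centers. With myopic Bayesian agents, the corresponding markets aggregate additive information at rates independent of the prior and the population size. In the worst case, reaching error $\varepsilon$ takes order $1/\varepsilon$ sessions with a quadratic fee and order $1/\varepsilon^2$ with position limits.

We have not determined the exact exponent for $r>2$, or whether Theorem 4(c) holds without news. Our agents also observe prices exactly and do not trade strategically across sessions. A natural next question is whether limits that change over time can combine the speed of the mean with the robustness of the median.

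## Appendix A. A characterization lemma

Let $n\ge3$ and $K=\{u\in\mathbb R^n:\Phi(u)=0\}$. This set is closed under permutations and multiplication by real scalars. It contains $(x,-x,0,\dots,0)$, since $\Phi(-u)=-\Phi(u)$.

For finite $F\subset K$, call $\psi:\mathbb R\to\mathbb R$ *$\varepsilon$-balanced on $F$* if it is odd, nonnegative on $(0,\infty)$, satisfies $\psi(1)=1$, and
$$\Big|\sum_i\psi(u_i)\Big|\le\varepsilon\sum_i|\psi(u_i)|\qquad(u\in F).$$

**Lemma 1.** *If an $\varepsilon$-balanced function exists for every finite $F\subset K$ and every $\varepsilon\in(0,1)$, then $\Phi$ is an $L^r$ center with $1<r<\infty$.*

**Proof.** Call $\chi:[0,\infty)\to[0,\infty]$ *exact* if $\chi(0)=0$, $\chi(1)=1$, and
$$\sum_{u_i>0}\chi(u_i)=\sum_{u_i<0}\chi(-u_i)\qquad(u\in K).$$
For an $\varepsilon$-balanced function and $u\in F$, each side is at most $(1+\varepsilon)/(1-\varepsilon)$ times the other. Let $F$ grow and $\varepsilon$ shrink, and take a cluster point in the compact space $[0,\infty]^{[0,\infty)}$. Addition is continuous on $[0,\infty]$, so the cluster point is exact.

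*Monotonicity and finiteness.* Let $\chi$ be exact. We omit trailing zeros from vectors. For $0\le a\le c$, monotonicity of $\Phi$ gives $\Phi(a,0,-c)\le0\le\Phi(a,c,-c)$. By continuity, $(a,a',-c)\in K$ for some $a'\in[0,c]$. Hence $\chi(a)+\chi(a')=\chi(c)$, and $\chi$ is nondecreasing.

Similarly, $(\theta,\theta,-1)\in K$ for some $\theta\in[0,1]$. Scaling gives $2\chi(\theta x)=\chi(x)$ for all $x\ge0$. Thus $0<\theta<1$ and $\chi(\theta^k)=2^{-k}$ for all integers $k$. It follows that $\chi$ is finite and positive on $(0,\infty)$.

*Uniqueness.* Fix $k\ge1$ and put $x_0=1$. For $0\le j\le2^k-2$, choose $x_{j+1}\in[0,x_j]$ with $(\theta^k,x_{j+1},-x_j)\in K$. This is possible because, inductively, $\chi(x_j)=1-j2^{-k}>\chi(\theta^k)$, so $x_j>\theta^k$.

Every exact function takes the value $1-j2^{-k}$ at $x_j$. By monotonicity, any two exact functions differ by at most $2^{-k}$ on $[0,1]$. They therefore agree there, and by $\theta$-scaling they agree everywhere.

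*Homogeneity.* For $\lambda>0$, the function $x\mapsto\chi(\lambda x)/\chi(\lambda)$ is exact. Uniqueness gives $\chi(\lambda x)=\chi(\lambda)\chi(x)$. Since $\chi$ is monotone and $\chi(\theta)=1/2$, we get $\chi(x)=x^q$ with $q>0$. Finally, $f-\Phi(f)\mathbf1\in K$, so $\Phi(f)$ solves Eq. (1) with $r=q+1$. □

## Appendix B. Proof of Theorem 1

*Sufficiency.* The equilibrium condition of the $L^r$ market is the optimality condition for minimizing $\sum_i|f_i-p|^r$. For $r>1$, the equation in (2) has a left side increasing in $p'$ and a right side decreasing in $p'$. Its unique solution lies between $p$ and the center. Closing prices therefore converge monotonically, and their limit solves Eq. (1).

*Necessity.* Fix the opening price $1/2$ and suppress it from the notation. If $u\in K$ and $\max_i|u_i|<1/2$, then $0\in\sum_i d_i(u_i)$. Permutations of $(x,-x,0,\dots,0)$ show that each $d_i(x)$ is nonempty for $|x|<1/2$.

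Demands are monotone: if $x<x'$, every element of $d_i(x)$ is at most every element of $d_i(x')$. They are thus bounded on compact subintervals and single-valued outside a countable set. Also, $0\in d_i(0)$. Define the set sum
$$d(x)=\sum_i\big(d_i(x)-d_i(-x)\big).$$
It is odd and monotone. The unanimity condition makes all its values positive for $x>0$. Adding the equilibrium conditions for the cyclic shifts of $u$ and subtracting those for $-u$ gives
$$0\in\sum_jd(u_j)\qquad\text{for all small }u\in K.\tag{4}$$
Let $\delta=\lim_{x\downarrow0}d(x)\ge0$. Then $d(0)\subset[-\delta,\delta]$.

**Case 1.** $\delta>0$. Apply Eq. (4) to $\lambda u$ and let $\lambda\downarrow0$. The numbers of positive and negative coordinates of $u$ differ by at most the number of zero coordinates. Thus zero is a median of every $u\in K$, and $\Phi$ is an $L^1$ center.

**Case 2.** $\delta=0$. Given a finite $F\subset K$, choose a small $\lambda>0$ such that $d$ is single-valued at $\lambda$ and at all $\lambda u_i$ with $u\in F$. On these finitely many arguments and their negatives, put $\psi(x)=d(\lambda x)/d(\lambda)$. Put $\psi=0$ elsewhere. By Eq. (4), $\psi$ is $0$-balanced on $F$, so Lemma 1 applies. □

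## Appendix C. Proof of Theorem 2

By Lemma 1, some pair $(F,\varepsilon)$ has no $\varepsilon$-balanced function. Enlarge $F$ to contain $(x,-x,0,\dots,0)$ for $x=1$ and for each nonzero coordinate $x$ occurring in $F$. Close it under permutations and negation, and discard the zero vector. Let $A$ be its set of coordinate values, and put $M=\max_{x\in A}|x|/\varepsilon$.

For $u\in F$ and $w\in\{-M,M\}$, consider the vector $\sum_i(u_i-w)e_{u_i}\in\mathbb R^A$, where the $e_x$ are the standard basis vectors. We claim that zero lies in the convex hull of these vectors.

Otherwise, strict separation gives $\psi:A\to\mathbb R$ with
$$\sum_i\psi(u_i)(u_i-w)>0\qquad\text{for all }u,w.$$
By symmetry under negation, we may replace $\psi$ by its odd part. The profile $(x,-x,0,\dots,0)$ then gives $x\psi(x)>0$ for $x\ne0$. Choosing the sign of $w$ gives
$$M\Big|\sum_i\psi(u_i)\Big|<\sum_i\psi(u_i)u_i\le\varepsilon M\sum_i|\psi(u_i)|.$$
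After normalization and extension by zero, $\psi$ is $\varepsilon$-balanced, a contradiction.

Draw $(u,w)$ using convex weights that represent zero, and permute the coordinates of $u$ uniformly at random. Then $\mathbb E[w\mid u_i]=u_i$ for every $i$. Let $Z=\sum_i z_i(u_i)$ be the orthogonal projection of $w$ onto the space of additive functions of $u$. We still have $\mathbb E[Z\mid u_i]=u_i$.

Give agent $i$ the signal $u_i$. Set $y_i=1/2+\eta nz_i(u_i)$, with $\eta>0$ small enough that all $y_i\in(0,1)$. Draw $X$ with success probability $Y=1/2+\eta Z$.

The beliefs are $1/2+\eta u_i$, so the announcement is always $1/2$ and nobody learns. A nonzero vector in $K$ is not constant. Hence the agents disagree in every state, and $Y$ is not constant. □

## Appendix D. Proof of Theorem 3

Put $\lambda=\|X-Z\|$, $a_t=\|X-P_t\|$, and $\rho_t=a_t-\lambda$. We may assume $\rho_T>0$. Since $a_t$ is nonincreasing, $\rho_t>0$ for all $t\le T$.

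We construct variables $y_i^t$, known to agent $i$ at the start of session $t$, with $\operatorname{avg}_i y_i^t=Z$. Start from $y_i^1=y_i$, and write $D_t^2=\operatorname{avg}_i\|y_i^t-Z\|^2$. Fix $t\le T$, and abbreviate
$$p=p_t,\qquad g_i=f_i^t-p,\qquad G^2=\operatorname{avg}_i\|g_i\|^2,\qquad H=\|X-p\|.$$

*Step 1: the dispersion falls.* We have $\mathbb E[Wf_i^t]=\mathbb E[WX]$ whenever agent $i$ knows $W$. Together with $\sum_i g_i=0$, this gives
$$G^2=\operatorname{avg}_i\mathbb E[(f_i^t)^2]-\mathbb E[p^2]=\mathbb E[p(X-p)],$$
$$C:=\operatorname{avg}_i\mathbb E[(y_i^t-Z)g_i]=\mathbb E[Z(X-p)].$$
Hence $C-G^2=\mathbb E[(Z-p)(X-p)]\ge H^2-\lambda H$. Since $H\ge a_t>\lambda$,
$$C\ge(H^2+G^2)\Big(1-\frac\lambda H\Big)\ge(H^2+G^2)\frac{\rho_t}{a_t}>0.$$
In particular, $G>0$. Set $y_i^{t+1}=y_i^t-(C/G^2)g_i$. Agent $i$ knows this after seeing $p$, and the average is still $Z$. Moreover,
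$$D_t^2-D_{t+1}^2=\frac{C^2}{G^2}\ge\frac{\rho_t^2}{a_t^2}\cdot\frac{(H^2+G^2)^2}{G^2}.\tag{5}$$

*Step 2: the public error falls.* Let $m=p-P_{t-1}$ and $\mu=\|m\|^2$. All agents know $P_{t-1}$, so $\mathbb E[P_{t-1}(X-p)]=0$. Therefore $\mathbb E[m(X-p)]=G^2$, which also shows that $\mu>0$. Thus
$$a_{t-1}^2=H^2+2G^2+\mu=:B.$$
The forecast $p+(G^2/\mu)m$ is a function of the first $t$ prices, so
$$a_t^2\le H^2-G^4/\mu=:A.$$
Direct expansion gives
$$B-A=\frac{(\mu+G^2)^2}{\mu},\qquad(\mu+G^2)(H^2+G^2)=\mu A+G^2B.$$
Consequently, $(B-A)(H^2+G^2)^2=(\mu A+G^2B)^2/\mu\ge4G^2AB$. As $AB/(B-A)$ increases with $A$,
$$\frac{(H^2+G^2)^2}{G^2}\ge\frac{4a_t^2a_{t-1}^2}{a_{t-1}^2-a_t^2}.\tag{6}$$

*Step 3: combining the two.* Eqs. (5) and (6), with $a_t/a_{t-1}\ge\rho_t/\rho_{t-1}$, give
$$D_t^2-D_{t+1}^2\ge\frac{4\rho_t^2}{1-a_t^2/a_{t-1}^2}\ge\frac{4}{\rho_t^{-2}-\rho_{t-1}^{-2}}.$$
Summing over $t$ and applying Cauchy–Schwarz,
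$$D^2\ge\frac{4T^2}{\rho_T^{-2}-\rho_0^{-2}}\ge4T^2\rho_T^2.$$
This proves Eq. (3). In an additive environment, apply it to the payoff $Y=Z$. The variance of numbers in $[0,1]$ is at most $1/4$, so $D\le1/2$. □

## Appendix E. Proof of Proposition 1

Divide the agents into two equal groups.

*(a)* Put $v_t=1/(t+1)$ for $0\le t\le T$, and $v_{T+1}=0$. Let $\xi_1,\dots,\xi_{T+1}$ be independent centered Gaussians with variances $\sigma_t^2=v_{t-1}-v_t$. Set
$$X=\sum_t\xi_t,\qquad s_1=\frac{\xi_1}{\sigma_1^2},\qquad s_t=\frac{\xi_t}{\sigma_t^2}-\frac{\xi_{t-1}}{\sigma_{t-1}^2}\quad(t\ge2).$$
Then $X=\sum_tv_{t-1}s_t$. One group sees the odd-indexed $s_t$, and the other sees the even-indexed ones. Let $y_i$ be twice the part of this sum that agent $i$ sees. Then $Z=X$ and
$$y_i-Z=\pm\sum_t(-1)^t(v_{t-1}+v_t)\frac{\xi_t}{\sigma_t^2}.$$
Thus
$$D^2=\sum_{t=1}^T\Big(4+\frac1{t(t+1)}\Big)+\frac1{T+1}=4T+1.$$

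Suppose that the public history before session $t$ is equivalent to $\xi_1,\dots,\xi_{t-1}$. The group holding $s_t$ can deduce $\xi_t$. For either group, the remaining signals involve only $\xi$'s that it cannot deduce, and are uncorrelated with their sum. By Gaussianity, the two beliefs are $\sum_{\tau\le t}\xi_\tau$ and $\sum_{\tau<t}\xi_\tau$. Either form of publication reveals exactly $\xi_t$. By induction,
$$\|X-P_T\|^2=\frac1{T+1}\ge\frac{D^2}{(2T+2)^2}.$$

*(b)* Draw $k$ uniformly from $\{0,\dots,4T-1\}$. The first group sees $y_i=1-\lfloor k/2\rfloor/(2T)$, and the second sees $y_i=\lceil k/2\rceil/(2T)$. Draw $X$ with success probability $Y=1/2+(k\bmod2)/(4T)$.

Suppose that the states $t,\dots,4T-1-t$ share a public history after $t$ sessions. At each interior state of this interval, every agent considers two adjacent states possible. All beliefs there equal $1/2+1/(8T)$, so the interior states share the next history too.

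After $T$ sessions, the middle $2T$ states are therefore indistinguishable. Half of them are odd, so $\|Y-P_T\|^2\ge\frac12(8T)^{-2}\ge(12T)^{-2}$. □

## Appendix F. Proof of Proposition 2

Let $e_t$ be the excess expected logarithmic loss of $P_t$, and assume $e_T>0$. Let $h$ be the binary entropy. The expected loss of $P_t$ is $\mathbb Eh(P_t)$, and that of the benchmark is $\mathbb E[\ln(1+e^Z)-XZ]$. Since $\ln(1+e^z)\ge pz+h(p)$,
$$e_{t-1}\le\mathbb E[Z(X-P_{t-1})].$$
Pinsker's inequality gives $e_{t-1}-e_t\ge2\|P_t-P_{t-1}\|^2$.

Start from $y_i^1=y_i-\mathbb Ey_i$. We maintain that agent $i$ knows $y_i^t$, and that $\operatorname{avg}_i y_i^t-Z$ is a function of the first $t-1$ prices. Put $g_i=f_i^t-P_{t-1}$ and $G^2=\operatorname{avg}_i\|g_i\|^2$. Then
$$C:=\operatorname{avg}_i\mathbb E[y_i^tg_i]=\mathbb E[Z(X-P_{t-1})]\ge e_{t-1}>0,$$
$$G^2=\mathbb E[(P_t-P_{t-1})(p_t-P_{t-1})]\le\|P_t-P_{t-1}\|\,G.$$
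The update $y_i^{t+1}=y_i^t-(C/G^2)g_i$ preserves both properties. It reduces $\operatorname{avg}_i\|y_i^t\|^2$ by
$$\frac{C^2}{G^2}\ge\frac{2e_{t-1}^2}{e_{t-1}-e_t}\ge\frac2{e_t^{-1}-e_{t-1}^{-1}}.$$
Summing and applying Cauchy–Schwarz gives $\operatorname{avg}_i\operatorname{Var}(y_i)\ge2T^2e_T$. □

## Appendix G. Proof of Theorem 4(a)

For a vector of random variables, write $[W]_q=(\operatorname{avg}_i\mathbb E|W_i|^q)^{1/q}$. Put
$$\Delta_i=f_i^{t+1}-f_i^t,\qquad V_t=\operatorname{avg}_i\|Y-f_i^t\|^2,\qquad A_t=\|Y-P_t\|^2.$$
Then $[\Delta]_2^2=V_t-V_{t+1}$ and $V_{t+1}\le A_t\le\|Y-p_t\|^2$.

The positions sum to zero, and agent $i$ knows $g_i^t$ and $p_t$ after the session. Hence
$$0=\operatorname{avg}_i\mathbb E[g_i^t(Y-p_t)]=\operatorname{avg}_i\mathbb E[g_i^t(f_i^{t+1}-p_t)].$$
Also, $g_i^t(f_i^t-p_t)=|f_i^t-p_t|^r$ and $|g_i^t|\le|f_i^t-p_t|^{r-1}$, where the last bound reads $|g_i^t|\le1$ for $r=1$. Hölder's inequality now gives $[f^t-p_t]_r\le[\Delta]_r$.

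Using additivity, $|y_i-p_t|\le1$, and $|\Delta_i|\le1$, we obtain
$$A_t\le\|Y-p_t\|^2=\operatorname{avg}_i\mathbb E[(y_i-p_t)(f_i^{t+1}-p_t)]\le2[\Delta]_r\le2(V_t-V_{t+1})^{1/s}.$$
Raise this to the power $s$ and sum over $T<t\le2T$. Since $A_t$ is nonincreasing, $TA_{2T}^s\le2^sA_T$.

If $A_T\le16T^{-1/(s-1)}$, it follows that
$$A_{2T}\le8T^{-1/(s-1)}\le16(2T)^{-1/(s-1)}.$$
As $A_1\le1$, the bound with constant 16 holds at all powers of two. By monotonicity it holds with constant 32 for all $T$, which proves the first claim.

For $r\le2$, work in a fixed state. The triangle inequality and the minimizing property of $p_{T+1}$ give
$$|Y-p_{T+1}|\le2\big(\operatorname{avg}_i|Y-f_i^{T+1}|^r\big)^{1/r}\le2\big(\operatorname{avg}_i|Y-f_i^{T+1}|^2\big)^{1/2}.$$
Taking second moments proves the second claim. □

## Appendix H. Proof of Theorem 4(b)

Each price will reveal one summand of $Y$, along with a key that makes the next private signals usable.

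Let $\xi_1,\dots,\xi_{2T}$ and $\kappa_1,\dots,\kappa_T$ be independent fair signs. Put $\kappa_0=1$ and $S=\sum_t\xi_t$. There are three kinds of agents.

- The *crowd* has $N=20T$ members. Each sees a sign $\sigma_i$. A uniformly random set of exactly $(N+S)/2$ members receives $+1$.
- There are $I=N+3(T-1)$ *insiders*. Each sees $\kappa_{t-1}\xi_t$ for all $t\le T$.
- For each $t\le T$, there is a *panel* of three. Each member sees $\kappa_t$ and a copy of $\kappa_{t-1}\xi_t$. Exactly one copy is flipped. It is member $j$'s with probability $(1-\theta_j)/2$, using fresh randomness. Here $\theta=(\frac16,\frac13,\frac12)$ if $\kappa_t=1$, and $\theta=(\frac15,\frac14,\frac{11}{20})$ otherwise.

The flip probabilities sum to one, and $n=2I+3=46T-3$. Put $y_i=(1+\sigma_i)/2$ for the crowd and $y_i=1/2$ for everyone else. Draw $X$ with success probability $Y=1/2+S/(2n)$.

We show inductively that the history before session $t\le T$ reveals $(\xi_\tau,\kappa_\tau)_{\tau<t}$, and otherwise depends only on the earlier panels' flips. Let $\mu=\sum_{\tau<t}\xi_\tau$. Beliefs are a common increasing affine function of the agents' expectations of $S-\mu$, which are as follows.

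- Insiders expect $\xi_t$. Their later signals are multiplied by unknown independent keys.
- Member $j$ of panel $t$ expects $\theta_j\xi_t$ if his copy is correct, and $-\theta_j\xi_t$ otherwise.
- Members of other panels expect zero.
- A crowd member's sign has likelihood $(N+\sigma_iS)/(2N)$. He therefore expects $\sigma_i(2T-t+1)/(N+\sigma_i\mu)$, which has absolute value at most $2/19<1/6$.

Suppose $\xi_t=1$; the other case is symmetric. Exactly $I+1$ agents lie below the two correct panel members, and the $I$ insiders lie above them. The median is the lower of the two correct members. His expectation is $\theta_1$ or $\theta_2$.

These values differ for the two values of $\kappa_t$. Thus the price reveals $\xi_t$ and $\kappa_t$, and otherwise depends only on the flip and the past. Exactly one agent has belief equal to the price, and his position is zero. Positions therefore reveal nothing further, which completes the induction.

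After $T$ sessions, $\xi_{T+1},\dots,\xi_{2T}$ are independent of the history. Hence $\|Y-P_T\|=\sqrt T/(2n)\ge1/(92\sqrt T)$. □

## Appendix I. Proof of Theorem 4(c)

We first build news that fixes the price despite small shifts in the agents' prior expectations.

Let $U=2^{1/(r-1)}$, so that $U>1$, $U\ne2$, and $\psi_r(U)=2$. A *message* is either $*$ or a pair $(\pi,u)$, with $\pi\in\{\pm1\}$ and $u\in\{\pm1,\pm U\}$. Its *value* is $h(*)=0$ or $h(\pi,u)=\pi+u$. At *level* $\pi$, the allowed messages are $*$ and the four pairs $(\pi,u)$. Their *trades* $\psi_r(h(m)-\pi)$ lie in $\{\pm1,\pm2\}$.

**Lemma 2.** *There are $L,\delta>0$ and a positive distribution $\nu$ of $(\pi,\xi)\in\{\pm1\}^2$, with $\xi$ uniform, such that the following holds. If a distribution $\nu'$ and a function $w$ are pointwise within $\delta$ of $\nu$ and $\xi\mapsto L\xi$, there are distributions $Q(\cdot\mid\pi,\xi)$ on the allowed messages satisfying*
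$$\sum_mQ(m\mid\pi,\xi)\,\psi_r(h(m)-\pi)=0\quad\text{for all }\pi,\xi,\tag{7}$$
$$\sum_{\pi,\xi}\nu'(\pi,\xi)\,Q(m\mid\pi,\xi)\,(w(\xi)-h(m))=0\quad\text{for all }m.\tag{8}$$

**Proof.** We first solve the unperturbed system. At level $\pi=1$, give the five messages positive probabilities with mean trade zero. Set $e(m)=h(m)$ for $m\ne*$. Choose $e(*)$ so that the product of $e(m)$ and the trade also has mean zero. Take $L>\max_m|e(m)|$, and draw $\xi$ with conditional mean $e(m)/L$.

Define level $-1$ by negating $\pi$, $u$ and $\xi$, and make the two levels equally likely. This defines $\nu$ and a strictly positive $Q$. At each level, the trade has mean zero and is uncorrelated with the two-valued variable $\xi$, which gives Eq. (7). With $\nu'=\nu$ and $w(\xi)=L\xi$, Eq. (8) holds by construction for $m\ne*$, and by symmetry for $m=*$.

Eqs. (7) and (8) and the normalizations are linear in $Q$. It suffices to show that this system has full row rank, since nearby systems then have nearby, hence positive, solutions.

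Take a vanishing combination of the rows, fix $\pi$, and divide by $\nu(\pi,\xi)$. Every function of $\xi$ is affine, so for both values of $\xi$ and all allowed $m$,
$$\alpha_0+\alpha_1L\xi+(\beta_0+\beta_1L\xi)\psi_r(h(m)-\pi)+\gamma(m)(L\xi-h(m))=0.$$
The coefficient of $\xi$ gives $\gamma(m)=-\alpha_1-\beta_1\psi_r(h(m)-\pi)$. Substituting this yields
$$\alpha_0+\beta_0\psi_r(u)+(\alpha_1+\beta_1\psi_r(u))(\pi+u)=0\qquad(u=\pm1,\pm U).$$
On these four points, the even functions $1$ and $u\psi_r(u)$ are linearly independent. So are the odd functions $u$ and $\psi_r(u)$, because $U\ne2$. All the coefficients therefore vanish. □

Now draw $(\pi_t,\xi_t)_{t\le2T}$ independently from $\nu$, and put $S=\sum_t\xi_t$. Form $N=CT$ blocks of six agents, where $C$ is a large even constant depending only on $r$. A uniformly random set of $(N+S)/2$ blocks sees the sign $\sigma=1$, and the other blocks see $\sigma=-1$. Put $y_i=(1+\sigma)/2$, and draw $X$ with success probability $Y=1/2+S/(2N)$.

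Each agent receives a message before session $t\le T$. After the session, all agents are told $(\pi_t,\xi_t)$. Let $\mu=\sum_{\tau<t}\xi_\tau$. Given a block's sign and the earlier pairs, the distribution of the current pair and the conditional expectation of $L(S-\mu)$ given that pair are
$$\nu'(\pi,\xi)=\nu(\pi,\xi)\frac{N+\sigma(\mu+\xi)}{N+\sigma\mu},\qquad w(\xi)=L\xi+\frac{L\sigma(2T-t)}{N+\sigma(\mu+\xi)}.$$
For large $C$, Lemma 2 applies and supplies $Q$.

By Eq. (7), $Q(\cdot\mid\pi_t,\xi_t)$ is a mixture of two-message distributions with mean trade zero. Their probabilities lie in $\{1/3,1/2,2/3\}$. For each block, draw one such distribution using fresh randomness. Deal six messages in its exact proportions and in uniformly random order. Each message then has distribution $Q$, and the block's trades sum to zero in every state.

Assume inductively that earlier prices are functions of earlier pairs. Given an agent's sign and those pairs, his earlier messages are independent of the current and later pairs. By Eq. (8), an agent receiving $m$ has belief
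$$\frac12+\frac{\mu+h(m)/L}{2N}.$$
The trades sum to zero and $\psi_r$ is homogeneous, so Eq. (1) gives
$$p_t=\frac12+\frac{\mu+\pi_t/L}{2N}.$$
This completes the induction. The first $T$ prices are independent of $\xi_{T+1},\dots,\xi_{2T}$, so $\|Y-P_T\|\ge\sqrt T/(2N)=1/(2C\sqrt T)$. □
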